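\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=magenta]{hyperref}

\DeclarePairedDelimiter\norm{\lVert}{\rVert}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\minimize}{minimize}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dom}{dom}
\newcommand{\id}{\mathrm{id}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Rnat}{\operatorname{R}_\gamma^{\mathrm{nat}}}
\newcommand{\Rnor}{\operatorname{R}_\gamma^{\mathrm{nor}}}
\newcommand{\lite}{\textup{\textsc{panoc}-lite}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Roman{assumption}}
\newtheorem{applemma}{Lemma}
\renewcommand{\theapplemma}{A.\arabic{applemma}}
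\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{PANOC-lite revisited: A short and elementary proof of superlinear convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a short, self-contained proof that the PANOC-lite method of
Bodard, Pas, Themelis and Patrinos converges superlinearly under a
Dennis-Mor\'e condition. The original proof imports the nonsingularity of a
Jacobian from the second-order theory of the forward-backward envelope. We
obtain it in a few lines by adding a small linear term to the cost, which shows
that the Jacobian is surjective. All the required bounds on the merit function
come from one subgradient inequality. The simpler argument also proves more: it
covers every stepsize below $2/L_f$, rather than $1/L_f$, and it replaces the
second-order assumptions by differentiability of the normal residual at a
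single point.
\end{abstract}

\section{Introduction}

\subsection{Problem statement and motivation}
Our setting is the possibly nonconvex problem
\begin{equation}\tag{P}\label{eq:P}
  \minimize_{x\in\R^n}\quad \varphi(x)\coloneqq f(x)+g(x),
\end{equation}
under hypotheses that remain in force throughout.

\begin{assumption}\label{ass:basic}
The data of \eqref{eq:P} are such that
\begin{enumerate}
\item[(i)] $f:\R^n\to\R$ has an $L_f$-Lipschitz gradient;
\item[(ii)] $g:\R^n\to\R\cup\{+\infty\}$ is convex, proper and lower
  semicontinuous (lsc);
\item[(iii)] $\varphi$ attains its infimum.
\end{enumerate}
\end{assumption}

Proximal-gradient iterations for \eqref{eq:P} can be accelerated by a
linesearch along Newton-type directions. In \textsc{panoc} \cite{panoc} and
\textsc{ZeroFPR} \cite{zerofpr} progress is measured by the forward-backward
envelope (FBE), while \cite{OM,ZOM} use a merit function built on Robinson's
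normal map \cite{robinson}. The \lite{} method of Bodard, Pas, Themelis and
Patrinos \cite{lite} tests the cost itself at proximal points. It backtracks
without evaluating gradients and admits all stepsizes $\gamma\in(0,2/L_f)$.

The analysis in \cite{lite} leads up to the following result
\cite[Thm.~13]{lite}. Let $\gamma<1/L_f$, and let the iterates converge to a
strong local minimizer at which $f$ and $g$ satisfy a strict second-order
regularity assumption. If the directions obey a Dennis-Mor\'e condition, then
they are superlinear, the unit step is eventually accepted, and the iterates
converge superlinearly.

The proof given there has several layers. A quadratic upper bound on the merit
function is derived through the Moreau envelope \cite[Lem.~A.1]{lite}. Strict
differentiability of the normal residual is deduced from \cite{PR}. Its
Jacobian is then identified with the transposed Jacobian of the natural
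residual, whose nonsingularity is taken from the second-order theory of the FBE
\cite[Thms.~4.10 and 4.11]{zerofpr}. This last step also brings back the
restriction $\gamma<1/L_f$, which excludes the large stepsizes that the method
was designed to allow. One may therefore ask for a proof that, like the
algorithm, makes no use of envelopes.

\subsection{Contributions}
We give such a proof. It differs from the original in three places.
\begin{itemize}
\item \emph{Nonsingularity is proved by a first-order argument}
  (Lemma~\ref{lem:nonsingular}). Minimizing a tilted cost shows that the normal
  residual takes every small value at a proportionally small distance from its
  zero, so its Jacobian is onto. Neither a second derivative nor a formula for
  the Jacobian is involved.
\item \emph{One inequality} (Lemma~\ref{lem:descent}) does the work of the
  separate results on sufficient decrease, continuity and quadratic
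  majorization \cite[Lems.~2, 3, A.1 and Cor.~4]{lite}.
\item \emph{One linear identity} turns the Dennis-Mor\'e condition into
  superlinearity of the directions. It needs neither strict differentiability
  nor a preliminary proof that the directions vanish.
\end{itemize}
The outcome, Theorem~\ref{thm:DM}, contains \cite[Thm.~13]{lite} and holds for
all $\gamma\in(0,2/L_f)$. The global results are recovered along the way. The
only results we use without proof are the three textbook facts in
\S\ref{sec:background}.

Several ingredients are known. Lemma~\ref{lem:descent} is the usual sufficient
decrease estimate \cite[Rem.~4(iii)]{BST} with a perturbation retained, and
related bounds are used for normal-map methods \cite[Lem.~2.2]{ZOM}. The
estimate on tilted minimizers is classical, see \cite{BS} and
\cite[\S2]{wachsmuth}. The comparison that yields the unit step follows
\cite[Thm.~10]{lite}, see also \cite[Thm.~4.6]{DRS}. The linear identity is the
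classical argument of Dennis and Mor\'e \cite{DM}; versions that need
differentiability only at the solution, and take regularity as a hypothesis,
appear in \cite{dontchev} and \cite[Thm.~6.3]{CDK}. Quadratic growth has been
linked to regularity of the normal map through second-order optimality
conditions in \cite[\S7]{OM}, and to strong subregularity of semialgebraic
subdifferentials in \cite{DI}. Our contribution is the observation that tilting
and one descent inequality suffice for \lite.

\subsection{Notation}
We write $\langle\cdot,\cdot\rangle$ and $\norm{\cdot}$ for the Euclidean inner
product and norm, $\partial g$ for the convex subdifferential, $\delta_S$ for
the indicator function of a set $S$, and
$\prox_{\gamma g}(z)\coloneqq\argmin_x\{g(x)+\frac1{2\gamma}\norm{x-z}^2\}$.
For nonnegative sequences, $a_k=o(b_k)$ means that $a_k\le\varepsilon_kb_k$ for
large $k$, with $\varepsilon_k\to0$. This agrees with $a_k/b_k\to0$ when
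$b_k\neq0$. A point $x$ is \emph{stationary} if
$-\nabla f(x)\in\partial g(x)$. A point $x^\star\in\dom g$ is a \emph{strong
local minimizer} if there are $\mu>0$ and a closed ball $B$ of positive radius
centered at $x^\star$ such that
\begin{equation}\label{eq:growth}
  \varphi(x)-\varphi(x^\star)\ge\tfrac\mu2\norm{x-x^\star}^2
  \quad\text{for all }x\in B.
\end{equation}

\section{The merit function and the normal residual}

\subsection{Background and preliminaries}\label{sec:background}
Fix $\gamma\in(0,2/L_f)$ and set
\[
  F\coloneqq\id-\gamma\nabla f,\qquad P\coloneqq\prox_{\gamma g},\qquad
  \bar\sigma\coloneqq\gamma\tfrac{2-\gamma L_f}{2}>0.
\]
The map $F$ is $(1+\gamma L_f)$-Lipschitz. The proximal-gradient operator is
$T_\gamma\coloneqq P\circ F$, the merit function of \cite{lite} is
$\varphi\circ P$, and the \emph{natural} and \emph{normal residuals} are
\[
  \Rnat\coloneqq\tfrac1\gamma(\id-P\circ F),\qquad
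  \Rnor\coloneqq\tfrac1\gamma(\id-F\circ P).
\]
We rely on the following standard facts \cite{beck}.
\begin{enumerate}
\item[(F1)] $f(p)-f(x)\le\langle\nabla f(x),p-x\rangle+\frac{L_f}2\norm{p-x}^2$
  for all $x,p\in\R^n$.
\item[(F2)] $P$ is nonexpansive, and $p=P(z)$ if and only if
  $\frac1\gamma(z-p)\in\partial g(p)$.
\item[(F3)] If $h$ is continuously differentiable and $x\in\dom g$ locally
  minimizes $h+g$, then $-\nabla h(x)\in\partial g(x)$.
\end{enumerate}
By (F3), local minimizers of $\varphi$ are stationary. By (F2), the stationary
points are the zeros of $\Rnat$. Hence any stationary point $x^\star$ satisfies
\begin{equation}\label{eq:star}
  P(\bar x^\star)=x^\star,\quad \Rnor(\bar x^\star)=0,
  \quad\text{where }\bar x^\star\coloneqq F(x^\star).
\end{equation}

\subsection{A descent inequality and its consequences}
We first bound the cost after a proximal-gradient step whose forward point has
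been displaced.

\begin{lemma}[Perturbed descent]\label{lem:descent}
Let $x\in\dom g$, $d\in\R^n$ and $p\coloneqq P(F(x)+d)$. Then
\begin{equation}\label{eq:key}
  \varphi(p)-\varphi(x)\le
  \tfrac1\gamma\langle d,p-x\rangle-\tfrac{\bar\sigma}{\gamma^2}\norm{p-x}^2.
\end{equation}
\end{lemma}
\begin{proof}
By (F2), $\frac1\gamma(x+d-p)-\nabla f(x)\in\partial g(p)$, so
\[
  g(p)-g(x)\le\langle\tfrac1\gamma d-\nabla f(x),p-x\rangle
  -\tfrac1\gamma\norm{p-x}^2.
\]
Add (F1) and note that $\frac1\gamma-\frac{L_f}2=\frac{\bar\sigma}{\gamma^2}$.
\end{proof}

Taking $d=0$ gives
\begin{equation}\label{eq:decrease}
  \bar\sigma\norm{\Rnat(x)}^2\le\varphi(x)-\varphi(T_\gamma(x)).
\end{equation}
If instead $x=x^\star$ is stationary, then $\norm{p-x^\star}\le\norm d$ by
\eqref{eq:star} and (F2), and dropping the last term of \eqref{eq:key} gives
\begin{equation}\label{eq:upper}
  \varphi(P(\bar x^\star+d))-\varphi(x^\star)\le\tfrac1\gamma\norm d^2
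  \quad\text{for all }d\in\R^n.
\end{equation}

\subsection{Nonsingularity by tilting}
The next lemma takes the place of the second-order theory.

\begin{lemma}[Nonsingularity]\label{lem:nonsingular}
Let $x^\star$ be a strong local minimizer of $\varphi$. If $\Rnor$ is
differentiable at $\bar x^\star$, then its Jacobian $J$ at that point is
nonsingular.
\end{lemma}
\begin{proof}
Suppose not, and take a unit vector $w$ orthogonal to the range of $J$. For
$t>0$, let $x_t$ minimize the lsc function $\varphi-t\langle w,\cdot\rangle$
over the compact ball $B$ in \eqref{eq:growth}. Comparison with $x^\star$
yields
\[
  \tfrac\mu2\norm{x_t-x^\star}^2\le\varphi(x_t)-\varphi(x^\star)
  \le t\langle w,x_t-x^\star\rangle,
\]
whence $\norm{x_t-x^\star}\le2t/\mu$. For small $t$ the point $x_t$ is thus
interior to $B$, and $tw-\nabla f(x_t)\in\partial g(x_t)$ by (F3). By (F2) this
says that $x_t=P(z_t)$ for $z_t\coloneqq F(x_t)+\gamma tw$. Consequently,
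\[
  \Rnor(z_t)=\tfrac1\gamma(z_t-F(x_t))=tw.
\]
Since $F$ is Lipschitz, $\norm{z_t-\bar x^\star}=O(t)$. Differentiability and
\eqref{eq:star} then give
\[
  tw=J(z_t-\bar x^\star)+o(t)\quad\text{as }t\searrow0.
\]
Taking the inner product with $w$ leaves $t=o(t)$, which is absurd.
\end{proof}

\section{Algorithm}

\subsection{Overview}
Algorithm~\ref{alg:lite} restates the method of \cite{lite} in the present
notation. Each iteration displaces the forward point $\bar x^k$ along a
direction $\bar d^k$ before applying $P$, which is the situation of
Lemma~\ref{lem:descent}. All iterates $\hat x^k$ lie in the range of $P$, and
so in $\dom g$.

\begin{algorithm}[ht]
\small
\caption{\lite{} \cite[Alg.~1]{lite}}\label{alg:lite}
\begin{algorithmic}[1]
\Require $x^0\in\R^n$, $\gamma\in(0,2/L_f)$, $\beta\in(0,1)$,
  $\sigma\in(0,\bar\sigma)$
\State $\hat x^0=P(x^0)$
\For{$k=0,1,\dots$}
  \State $\bar x^k=F(\hat x^k)$ and $r^k=\Rnat(\hat x^k)$
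  \State Pick $\bar d^k\in\R^n$
  \State Let $\tau_k$ be the first $\tau$ among $1,\beta,\beta^2,\dots$ with
  \begin{equation}\label{eq:LS}
    \varphi(P(\bar x^k+\tau\bar d^k))+\sigma\norm{r^k}^2\le\varphi(\hat x^k)
  \end{equation}
  \State $\hat x^{k+1}=P(\bar x^k+\tau_k\bar d^k)$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{remark}[Stationary iterates]\label{rem:stationary}
When $r^k=0$ one should stop or take $\bar d^k=0$. Some such convention is
tacit in \cite[Thm.~8]{lite}: for $f(x)=x^2/2$, $g=0$, $\hat x^k=0$ and
$\bar d^k=1$, no $\tau>0$ satisfies \eqref{eq:LS}. Quasi-Newton directions
$\bar d^k=-H_k\Rnor(\bar x^k)$, with $H_k$ a matrix, vanish automatically in
this case by \eqref{eq:star}.
\end{remark}

\subsection{Convergence analysis}
We begin with the global results \cite[Thms.~8 and 9]{lite}. The proofs of the
local rates do not depend on them.

\begin{theorem}[Well-definedness]\label{thm:welldefined}
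If $r^k\neq0$ or $\bar d^k=0$, then the linesearch at iteration $k$ ends after
finitely many trials.
\end{theorem}
\begin{proof}
If $\bar d^k=0$, then \eqref{eq:LS} follows from \eqref{eq:decrease}. If
$r^k\neq0$, use \eqref{eq:key} with $x=\hat x^k$ and $d=\tau\bar d^k$. As
$\tau\searrow0$ we have $p\to T_\gamma(\hat x^k)$, so the right-hand side tends
to $-\bar\sigma\norm{r^k}^2<-\sigma\norm{r^k}^2$.
\end{proof}

\begin{theorem}[Global subsequential convergence]\label{thm:global}
The iterates of \lite{} satisfy $\sum_k\norm{r^k}^2<\infty$, and every limit
point of $(\hat x^k)_{k\in\N}$ is a zero of $\Rnat$. The sequence
$(\hat x^k)_{k\in\N}$ is bounded if $\varphi$ has bounded sublevel sets.
\end{theorem}
\begin{proof}
Summing \eqref{eq:LS} gives
$\sigma\sum_k\norm{r^k}^2\le\varphi(\hat x^0)-\min\varphi$. Hence $r^k\to0$,
and the continuous map $\Rnat$ vanishes at every limit point. The last claim
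holds because $\varphi(\hat x^k)\le\varphi(\hat x^0)$.
\end{proof}

Next comes \cite[Thm.~10]{lite}. The proof shares the optimality gap between
the two terms on the left of \eqref{eq:LS}.

\begin{theorem}[Superlinear convergence]\label{thm:superlinear}
Let the iterates $\hat x^k$ of \lite{} converge to a strong local minimizer
$x^\star$, and let the directions be superlinear, that is,
\begin{equation}\label{eq:superlinear}
  \norm{\bar x^k+\bar d^k-\bar x^\star}=o(\norm{\bar x^k-\bar x^\star}).
\end{equation}
Then $\tau_k=1$ for all large $k$, and
$\norm{\hat x^{k+1}-x^\star}=o(\norm{\hat x^k-x^\star})$.
\end{theorem}
\begin{proof}
Put $s^k\coloneqq\bar x^k+\bar d^k-\bar x^\star$,
$p^k\coloneqq P(\bar x^k+\bar d^k)$ and
$\Delta_k\coloneqq\varphi(\hat x^k)-\varphi(x^\star)$. As $P$ is nonexpansive
and $F$ is Lipschitz, \eqref{eq:star} and \eqref{eq:superlinear} give
\begin{equation}\label{eq:rate}
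  \norm{p^k-x^\star}\le\norm{s^k}=o(\norm{\hat x^k-x^\star}).
\end{equation}
Thus $\norm{s^k}^2=o(\Delta_k)$ by \eqref{eq:growth}, and \eqref{eq:upper}
shows that eventually
\[
  \varphi(p^k)-\varphi(x^\star)\le\bigl(1-\tfrac\sigma{\bar\sigma}\bigr)\Delta_k.
\]
Moreover $T_\gamma(\hat x^k)\to x^\star$, so eventually
$\varphi(T_\gamma(\hat x^k))\ge\varphi(x^\star)$ and, by \eqref{eq:decrease},
\[
  \sigma\norm{r^k}^2\le\tfrac\sigma{\bar\sigma}\Delta_k.
\]
The sum of the last two displays is \eqref{eq:LS} with $\tau=1$. Therefore
$\hat x^{k+1}=p^k$ for large $k$, and \eqref{eq:rate} is the claimed rate.
\end{proof}

We arrive at the main theorem.

\begin{theorem}[Superlinear convergence under a Dennis-Mor\'e condition]
\label{thm:DM}
Let $\gamma\in(0,2/L_f)$, and let the iterates $\hat x^k$ of \lite{} converge
to a strong local minimizer $x^\star$. Assume that $\Rnor$ is differentiable at
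$\bar x^\star$ with Jacobian $J$, and that
\begin{equation}\label{eq:DM}
  \norm{\Rnor(\bar x^k)+J\bar d^k}=o(\norm{\bar d^k}).
\end{equation}
Then the directions satisfy \eqref{eq:superlinear}, $\tau_k=1$ for all large
$k$, and $\norm{\hat x^{k+1}-x^\star}=o(\norm{\hat x^k-x^\star})$.
\end{theorem}
\begin{proof}
Put $e^k\coloneqq\bar x^k-\bar x^\star$ and $s^k\coloneqq e^k+\bar d^k$. Note
that $e^k\to0$, since $F$ is continuous. In the identity
\[
  Js^k=\bigl[\Rnor(\bar x^k)+J\bar d^k\bigr]-\bigl[\Rnor(\bar x^k)-Je^k\bigr],
\]
the first bracket has norm $o(\norm{\bar d^k})$ by \eqref{eq:DM}, and the
second has norm $o(\norm{e^k})$ by differentiability and \eqref{eq:star}. As
$J$ is invertible by Lemma~\ref{lem:nonsingular}, there are
$\varepsilon_k\to0$ such that, for large $k$,
\[
  \norm{s^k}\le\varepsilon_k\bigl(\norm{\bar d^k}+\norm{e^k}\bigr)
  \le\varepsilon_k\bigl(\norm{s^k}+2\norm{e^k}\bigr).
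\]
Once $\varepsilon_k\le\frac12$ this gives
$\norm{s^k}\le4\varepsilon_k\norm{e^k}$. Hence \eqref{eq:superlinear} holds,
and Theorem~\ref{thm:superlinear} applies.
\end{proof}

Theorem~\ref{thm:DM} asks only for the existence of $J$, which condition
\eqref{eq:DM} presupposes. In \cite{lite} existence is secured by the following
assumption, where $v\coloneqq-\nabla f(x^\star)$ and
\[
  q_t(u)\coloneqq\tfrac2{t^2}
  \bigl[g(x^\star+tu)-g(x^\star)-t\langle v,u\rangle\bigr].
\]

\begin{assumption}\label{ass:second}
At the stationary point $x^\star$,
\begin{enumerate}
\item[(i)] $f$ is twice continuously differentiable near $x^\star$;
\item[(ii)] as $t\searrow0$, the functions $q_t$ epi-converge to
  $q(u)=\langle u,Mu\rangle+\delta_S(u)$ for some symmetric matrix $M$ and
  linear subspace $S$.
\end{enumerate}
\end{assumption}

The statement \cite[Thm.~13]{lite} requires a stronger, ``strict'' form of
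Assumption~\ref{ass:second}, together with $\gamma<1/L_f$. The form above
already implies that $J$ exists, as we verify directly in
Lemma~\ref{lem:diff}. Thus \cite[Thm.~13]{lite} is a special case of
Theorem~\ref{thm:DM}.

\begin{remark}[Weaker regularity]
Differentiability of $\Rnor$ is strictly weaker than
Assumption~\ref{ass:second}. On $\R$, take $f(x)=\frac12\max\{x,0\}^2$,
$g(x)=\min\{x,0\}^2$ and $\gamma=\frac12$. Both parts of the assumption fail at
the strong minimizer $x^\star=0$. However, $P$ halves negative numbers and
fixes the rest, while $F$ halves positive numbers and fixes the rest. So
$F\circ P=\frac12\id$ and $\Rnor=\id$.
\end{remark}

\section{Conclusion}
The convergence theory of \lite{} follows from two elementary facts: (i) a
descent inequality for displaced proximal-gradient steps, and (ii) the
existence of nearby minimizers for slightly tilted costs. No envelope function
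is needed, and epi-derivatives serve only as one way to ensure that the
Jacobian in the Dennis-Mor\'e condition exists. As a result, the superlinear
rate holds on the whole range of stepsizes for which the method is defined.

\section*{Appendix}
The following fact is known; \cite[Thm.~11]{lite} derives it from \cite{PR}. To
keep the note self-contained we include a proof, by the standard argument that
minimizers converge under epi-convergence \cite[Ch.~7]{RW}. Epi-convergence of
$q_t$ to $q$ means that, for all $t_j\searrow0$ and $u\in\R^n$,
\begin{enumerate}
\item[(a)] $\liminf_jq_{t_j}(u_j)\ge q(u)$ for every sequence $u_j\to u$;
\item[(b)] $q_{t_j}(u'_j)\to q(u)$ for some sequence $u'_j\to u$.
\end{enumerate}

\begin{applemma}\label{lem:diff}
Under Assumption~\ref{ass:second}, $\Rnor$ is differentiable at $\bar x^\star$.
\end{applemma}
\begin{proof}
Since $F$ is differentiable at $x^\star=P(\bar x^\star)$, by the chain rule it
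suffices to show that $P$ is differentiable at $\bar x^\star$. From
$v\in\partial g(x^\star)$ we get $q_t\ge0$, and so $q\ge0$ by (b). For
$h\in\R^n$, the function $\gamma q+\norm{\cdot-h}^2$ is therefore a strongly
convex quadratic on $S$. Its unique minimizer $Dh$ depends linearly on $h$.

Let $t_j\searrow0$ and $h_j\to h$. Substitute $x=x^\star+t_ju$ in the problem
defining $P(\bar x^\star+t_jh_j)$ and use $\bar x^\star=x^\star+\gamma v$. Up
to an additive constant, the objective becomes
$\frac{t_j^2}{2\gamma}\bigl(\gamma q_{t_j}(u)+\norm{u-h_j}^2\bigr)$, and its
minimizer is
\[
  u_j\coloneqq t_j^{-1}\bigl(P(\bar x^\star+t_jh_j)-x^\star\bigr).
\]
By (F2), $\norm{u_j}\le\norm{h_j}$, so $(u_j)$ is bounded. Choose $u'_j\to Dh$
as in (b). Then
\[
  \gamma q_{t_j}(u_j)+\norm{u_j-h_j}^2\le
  \gamma q_{t_j}(u'_j)+\norm{u'_j-h_j}^2,
\]
and by (a) every limit point $\bar u$ of $(u_j)$ satisfies
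\[
  \gamma q(\bar u)+\norm{\bar u-h}^2\le\gamma q(Dh)+\norm{Dh-h}^2.
\]
This forces $\bar u=Dh$, so $u_j-Dh_j\to0$. As the unit sphere is compact, it
follows that $P(\bar x^\star+y)=x^\star+Dy+o(\norm y)$ as $y\to0$.
\end{proof}

\end{document}
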